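# On Completeness of Differential Examples of Non-uniqueness for Phase Retrieval in Multidimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**: Novikov and Xu obtained examples of non-uniqueness for phase retrieval by applying a differential operator and its adjoint to the same test function. We show that these examples are complete up to closure: any two $L^2$ functions on a bounded convex domain with equal Fourier moduli are a limit of such pairs, with no enlargement of the domain. We also find the closure of these examples for strongly disconnected supports. Finally, we determine which pairs of convex bodies are the convex hulls of supports of functions with equal Fourier moduli.

## 1 Introduction

In phase retrieval, one seeks a compactly supported function $v:\mathbb R^d\to\mathbb C$ knowing only the modulus of
$$\hat v(p)=Fv(p)=\frac1{(2\pi)^d}\int_{\mathbb R^d}e^{ipx}v(x)\,dx,\quad p\in\mathbb R^d.\tag{1}$$
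For the role of this problem in optics and diffraction imaging, see [2], [13] and references therein.

For $d=1$, the solutions differ by conjugation of non-real zeros of $\hat v$; see [16], [3]. Supports with well separated components are studied in [1], and further examples are given in [8].

For $d\ge2$, zeros are replaced by entire factors of $\hat v$; see [13], [14], [2]. For finitely supported distributions this gives an algebraic description of non-uniqueness [13]. In general, however, the factors are not explicit.

Explicit multidimensional examples were constructed by Novikov and Xu [11]. The simplest ones (Theorems 3.3 and 3.5 of [11], using ideas of [13]) are
$$f=\mathcal Ab,\qquad g=\mathcal A^*b,\tag{2}$$
where $\mathcal A$ is a differential operator with constant coefficients and $b$ is a test function. Other examples use oblique tensorization and convolution [11], or finite difference operators [12]. The pairs (2) are distinguished by locality: $f$ and $g$ vanish outside the support of $b$.

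We ask how much of the non-uniqueness on a given domain is accounted for by (2). At first sight it is very little. For these pairs $\hat g/\hat f$ is rational, and the two supports have the same convex hull. Moreover, for $d\ge2$ the conjugated factor of a general pair may be irreducible and transcendental, so there is no product over zeros to truncate. We have not found this question in the literature.

Our results are as follows.

First, on a bounded convex domain, the pairs (2) are dense among all pairs with equal Fourier moduli; see Theorem 3.1 in Section 3.

Second, we find the closure of the pairs (2) on a union of separated convex domains; see Theorem 3.2.

Third, we describe the possible convex hulls $K$, $L$ of the two supports; see Theorem 3.3. The only general restriction known to us was
$$K-K=L-L,\tag{3}$$
which follows from the theorem of supports [10]. For $d\ge3$, the exact condition is strictly stronger.

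Thus, in every dimension, the elementary construction (2) and passage to the limit generate all non-uniqueness on a convex domain.

## 2 Preliminaries

We write $z=p+iq\in\mathbb C^d$, with $p,q\in\mathbb R^d$, and $B_r=\{z\in\mathbb C^d:|z|\le r\}$. For sets, $Y\pm X=\{y\pm x:y\in Y,\ x\in X\}$, and ch denotes the convex hull. Let
$$H_K(z)=\max_{x\in K}(-xq),\qquad \Gamma=\{\zeta\theta:\zeta\in\mathbb C,\ \theta\in\mathbb S^{d-1}\},\tag{4}$$
$$G^*(z)=\overline{G(\bar z)},\qquad \tau_Ru(z)=u(Rz)/R,\tag{5}$$
where $K\subset\mathbb R^d$ is convex and compact. Note that $z\in\Gamma$ exactly when $p$, $q$ are linearly dependent.

By the Paley–Wiener–Schwartz theorem, an entire function $G$ is the Fourier transform of a distribution supported in $K$ if and only if $|G|\le C(1+|z|)^Ce^{H_K}$ for some $C$.

We write "psh" for plurisubharmonic and not identically $-\infty$. We use the following standard facts; see Section 4.1 of [5].

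- Psh functions that agree almost everywhere agree everywhere. Radial mollifications of a psh function decrease to it.
- A sequence of psh functions bounded in $L^1_{loc}$ has a subsequence converging in $L^1_{loc}$ to a psh function.
- (Hartogs' lemma.) Let $u_j\to u$ be such a convergent sequence, and let $u\le\varphi$ on a compact set, with $\varphi$ continuous. Then $u_j\le\varphi+o(1)$ uniformly on this set. In particular, $\limsup u_j\le u$ pointwise.

**Theorem 2.1 (Hörmander)**: *Let $\varphi$ be psh on $\mathbb C^d$, and let $\beta$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\beta|^2e^{-\varphi}<\infty$. Then $\bar\partial V=\beta$ has a solution such that*
$$\int|V|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|\beta|^2e^{-\varphi}.$$

This is Theorem 4.4.2 of [4].

**Theorem 2.2 (Hörmander–Sigurdsson)**: *Let $u$ be psh on $\mathbb C^d$ and $u\le C(1+|q|)$. There is a convex compact set $K(u)\subset\mathbb R^d$ such that every psh limit $v$ of a sequence $\tau_{R_j}u$, $R_j\to\infty$, satisfies $v\le H_{K(u)}$, with equality on $\Gamma$. If $u=\log|\hat f|$, where $f\in L^2$ has compact support, then $K(u)=\operatorname{ch}\operatorname{supp}f$.*

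See [7], [6] and Chapter 16 of [5].

We will consider compactly supported $f_k,g_k\in L^2(\mathbb R^d)$ such that
$$\hat f_k\overline{\hat f_l}=\hat g_k\overline{\hat g_l}\ \text{ on }\mathbb R^d,\qquad k,l=1,\dots,n.\tag{6}$$
For $n=1$, this is equality of the Fourier moduli. If all $f_k$ are non-zero, then there are entire functions $P_0,\dots,P_n$ with
$$\hat f_k=P_0P_k,\qquad \hat g_k=P_0^*P_k.\tag{7}$$

This is the classical factorization (cf. [13], [14]), and we recall the argument. By (6), $U=\hat g_k/\hat f_k$ is independent of $k$, and $UU^*=1$. Write $U=G_1/G_0$, where $G_0$, $G_1$ are entire and have coprime germs. Comparing divisors gives $G_1=e^hG_0^*$, where $h$ is entire and $h^*=-h$. Put $P_0=G_0e^{-h/2}$. Then $P_0\hat g_k=P_0^*\hat f_k$, so $P_0$ divides $\hat f_k$.

No growth estimate for the individual factors in (7) is assumed below.

## 3 The main results

For a bounded open set $D\subset\mathbb R^d$, let
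$$\mathcal N(D)=\{(f,g)\in L^2(D)\times L^2(D):|\hat f|=|\hat g|\text{ on }\mathbb R^d\},$$
$$\mathcal N_0(D)=\{(\mathcal Ab,\mathcal A^*b):b\in C_0^\infty(D),\ \mathcal A\text{ as in (2)}\}.$$
Functions are extended by zero, and closures are taken in $L^2(D)\times L^2(D)$.

### 3.1 Completeness on a convex domain

**Theorem 3.1**: *Let $D\subset\mathbb R^d$, $d\ge1$, be open, bounded and convex. Then*
$$\overline{\mathcal N_0(D)}=\mathcal N(D).\tag{8}$$

The main point is that the same $D$ appears on both sides. For a given non-zero pair one can take for $D$ the interior of $\operatorname{ch}(\operatorname{supp}f\cup\operatorname{supp}g)$, and no smaller convex domain is possible.

The closure cannot be omitted. For example, the characteristic functions of a triangle and of its reflection in a point have equal Fourier moduli, but their supports have different convex hulls.

**Remark 3.1**: *By (8), a continuous functional $\Lambda(v)$ on $L^2(D)$ is determined by $|\hat v|$ if and only if $\Lambda(\mathcal Ab)=\Lambda(\mathcal A^*b)$ for all $\mathcal A$ and all $b\in C_0^\infty(D)$.*

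Theorem 3.1 is the case $n=1$ of item (i) of the next theorem.

### 3.2 Completeness on a strongly disconnected domain

Let
$$D=\bigcup_{k=1}^nD_k,\quad D_k\text{ open, bounded and convex},\quad \operatorname{dist}(D_k,D_l)>0\text{ for }k\ne l.\tag{9}$$
Following [1], we also consider the separation condition
$$(\overline{D_k}-\overline{D_l})\cap(\overline{D_{k'}}-\overline{D_{l'}})=\emptyset\quad\text{if }k\ne l,\ (k',l')\ne(k,l).\tag{10}$$

**Theorem 3.2**: *Let $D$ be as in (9). Let $f,g\in L^2(D)$, and let $f_k$, $g_k$ be their restrictions to $D_k$. Then:*

*(i) $(f,g)\in\overline{\mathcal N_0(D)}$ if and only if (6) holds;*

*(ii) if $n\ge3$, condition (10) holds and all $f_k$ are non-zero, then $(f,g)\in\overline{\mathcal N_0(D)}$ if and only if $|\hat f|=|\hat g|$ on $\mathbb R^d$.*

In item (ii), neither $n\ge3$ nor (10) can be dropped. Indeed, (6) implies $\|f_k\|=\|g_k\|$. This generally fails for $g(x)=\overline{f(-x)}$ when $D=-D$ consists of two, or three, distant equal balls.

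Theorem 3.2 is proved in Section 4, using two statements proved in Sections 5 and 6.

### 3.3 The possible shapes of supports

A convex body is a convex compact set with non-empty interior.

**Theorem 3.3**: *Let $K_k$, $L_k$, $k=1,\dots,n$, be convex bodies in $\mathbb R^d$. The following are equivalent:*

*(i) there are $f_k,g_k\in L^2(\mathbb R^d)$ satisfying (6), with $\operatorname{ch}\operatorname{supp}f_k=K_k$ and $\operatorname{ch}\operatorname{supp}g_k=L_k$;*

*(ii) there are convex compact sets $X,Y_1,\dots,Y_n$ such that*
$$K_k=Y_k+X,\qquad L_k=Y_k-X,\qquad k=1,\dots,n.\tag{11}$$

*In this case, $f_k$, $g_k$ can be chosen smooth and non-negative.*

Hence the convolution constructions in Theorems 3.2 and 3.4 of [11] already produce every pair of convex hulls that can occur under (6).

**Remark 3.2**: *For $n=1$ and every $d\ge3$, there are convex bodies satisfying (3) but not (11).*

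Theorem 3.3 and Remark 3.2 are proved in Section 7.

## 4 Proof of Theorem 3.2

From now on, $k$ runs over $1,\dots,n$ and $m$ over $0,\dots,n$.

Let $K_k$, $L_k$ be convex compact sets. A family $u=(u_0,\dots,u_n)$ of psh functions on $\mathbb C^d$ is called a *$(K,L)$-system* if
$$u_0+u_k\le H_{K_k},\qquad u_0^*+u_k\le H_{L_k}.\tag{12}$$
It is *exact* if these are equalities on $\Gamma$.

A *gauge* is a pluriharmonic function $\gamma=\gamma^*$ on $\mathbb C^d$. Every gauge has the form $\operatorname{Re}h$, with $h=h^*$ entire. We put
$$u^\gamma=(u_0-\gamma,\ u_1+\gamma,\ \dots,\ u_n+\gamma).$$
The operations $u\mapsto u^\gamma$ and $u\mapsto\tau_Ru$ preserve (12) and exactness.

**Lemma 4.1**: *Let $u$ be a $(K,L)$-system. There are $R_j\to\infty$ and gauges $\gamma_j$ such that $(\tau_{R_j}u)^{\gamma_j}$ converges in $L^1_{loc}$ to an exact $(K',L')$-system $v$, where*
$$K_k'=K(u_0+u_k)\subseteq K_k,\qquad L_k'=K(u_0^*+u_k)\subseteq L_k.$$
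*In addition, $v_m(0)=0$ and $v_0\le C(1+|z|)\log(2+|z|)$.*

Let $\mathcal W_\epsilon$ be the set of finite sums
$$\omega(p)=\sum_lc_lT_l\log^+(|p|/T_l),\qquad c_l\ge0,\quad T_l>0,\quad\sum_lc_l\le\epsilon.\tag{13}$$
This set is convex and invariant under all $\tau_R$. We will see that growth like $e^{R\omega}$ can be compensated by enlarging supports by $O(\epsilon)$.

**Proposition 4.2**: *Let $u$ be a $(K,K)$-system and $\epsilon>0$. There are a gauge $\gamma$, a function $\omega\in\mathcal W_\epsilon$ and psh functions $w_0,\dots,w_n$ on $\mathbb C^d$ such that:*

*(a) $w_m\ge u_m^\gamma$ on $B_1$;*

*(b) $w_0+w_k\le\omega$ on $\mathbb R^d$;*

*(c) outside some ball, $w_m=H_{M_m}+c\log|z|+c'$, where $c,c'$ are constants, $M_0=\{0\}$, and $M_k\subseteq K_k$ are convex and compact.*

We now prove item (i). For a pair (2), we have $f_k=\mathcal Ab_k$ and $g_k=\mathcal A^*b_k$, where $b_k$ is the restriction of $b$ to $D_k$. Hence (6) holds, and it persists under limits.

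Conversely, assume (6).

*Step 1: reductions.* We discard the indices for which $f_k=g_k=0$. Fix $x_k\in D_k$ and $t<1$ close to 1. The function $f_k(x_k+(x-x_k)/t)$ is close to $f_k$ in $L^2$, and its Fourier transform is $t^de^{i(1-t)px_k}\hat f_k(tp)$. Making this change in both $f_k$ and $g_k$ preserves (6).

We may therefore assume that $f_k$, $g_k$ are supported in a convex compact set $K_k\subset D_k$. Fix $\epsilon>0$ with
$$7d\epsilon<\operatorname{dist}(K_k,\partial D_k)\quad\text{for all }k.\tag{14}$$

After multiplying $f$, $g$ by a small constant, the functions $\log|P_m|$ from (7) form a $(K,K)$-system. Lemma 4.1 gives $R_j$, $\gamma_j$ and a limit system, which we denote here by $u$. It is again a $(K,K)$-system, and we apply Proposition 4.2 to it.

Write $R=R_j$ and $\gamma_j+\gamma=\operatorname{Re}h_j$, where $h_j=h_j^*$ is entire. Put
$$G_0(z)=P_0(Rz)e^{-Rh_j(z)},\qquad G_k(z)=P_k(Rz)e^{Rh_j(z)}.$$
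Then
$$G_0G_k=\hat f_k(R\,\cdot),\qquad G_0^*G_k=\hat g_k(R\,\cdot),\qquad R^{-1}\log|G_m|\to u_m^\gamma\ \text{ in }L^1_{loc}.\tag{15}$$

*Step 2: replacing $G_0$ by a polynomial.* Choose $0<r<1/6$ such that $\omega(p)=0$ for $|p|\le r$, and put $\delta=\epsilon r/12$. Let $w_m'$ be $\delta$ plus a mollification of $w_m$. By (c), it is globally Lipschitz. If the mollification is fine enough, then
$$w_0'+w_k'\le\omega+3\delta\quad\text{on }\mathbb R^d.\tag{16}$$
This follows from (b), using Dini's theorem on a large ball and (c) outside it.

By (a), (15) and Hartogs' lemma, $|G_m|\le e^{Rw_m'}$ on $B_1$ for large $j$. Below, $C$ does not depend on $j$.

Let $\chi$ be a smooth cut-off function supported in $B_1$ and equal to 1 on $B_{1/2}$. We solve $\bar\partial V_m=G_m\bar\partial\chi$ by Theorem 2.1, with
$$\varphi=2R\big(w_m'+\epsilon\max(\log|2z|,-1)\big).$$
Since $\varphi\ge2Rw'_m$ on the support of $\bar\partial\chi$, the integrals in that theorem are at most $C$.

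The function $\tilde G_m=\chi G_m-V_m$ is entire. The mean value inequality on balls of radius $1/R$ gives
$$|\tilde G_m-G_m|\le CR^de^{R(w_m'-\epsilon)}\quad\text{on }B_r,\tag{17}$$
$$|\tilde G_m|\le CR^d(1+|z|)^2e^{R(w_m'+\epsilon\log^+|2z|)}\quad\text{on }\mathbb C^d.\tag{18}$$
By (18) and (c), $\tilde G_0$ is a polynomial, and $\tilde G_k(\cdot/R)$ is the Fourier transform of a distribution supported in $K_k$.

For real $p$ with $|p|\le r$, formulas (15)–(17) give
$$|\tilde G_0\tilde G_k-\hat f_k(Rp)|+|\tilde G_0^*\tilde G_k-\hat g_k(Rp)|\le CR^{2d}e^{-R(\epsilon-3\delta)}.\tag{19}$$
Put
$$\omega'=\omega+2\epsilon\log^+|2p|+4\delta\log^+(3|p|/r)\in\mathcal W_{6\epsilon}.$$
For real $p$ with $|p|\ge r$, formulas (16), (18) give
$$|\tilde G_0\tilde G_k|\,e^{-R\omega'}\le CR^{2d}(1+|p|)^4(3|p|/r)^{-\delta R}.\tag{20}$$

*Step 3: compensating the growth.* Write $\omega'$ as in (13). We use the usual multiplier
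$$\mu_R(z)=\prod_l\prod_{s=1}^d\left(\frac{\sin(\sqrt d\,z_s/T_l)}{\sqrt d\,z_s/T_l}\right)^{\lceil Rc_lT_l\rceil}.$$
On $\mathbb R^d$, we have $|\mu_R|\le e^{-R\omega'}\le1$, and $\mu_R(p/R)\to1$ pointwise. For large $R$, the function $\mu_R(\cdot/R)$ is the Fourier transform of a measure supported in $\{|x|\le7d\epsilon\}$.

Let $\mathcal A$ have the symbol $\tilde G_0(p/R)$, and define $b_k$ by $\hat b_k(p)=(\mu_R\tilde G_k)(p/R)$. By (14), $b_k$ is a distribution with compact support in $D_k$.

The right-hand sides of (19), (20) have exponentially small $L^2$ norms on their respective regions. The $L^2$ norms of $\hat f_k$, $\hat g_k$ on $\{|p|\ge Rr\}$ tend to zero. Together with dominated convergence, this gives
$$\mathcal Ab_k\to f_k,\qquad\mathcal A^*b_k\to g_k\quad\text{in }L^2,\quad j\to\infty.$$
For each $j$, we finally replace $\sum_kb_k$ by a sufficiently fine mollification $b\in C_0^\infty(D)$. Since mollification commutes with $\mathcal A$ and $\mathcal A^*$, item (i) follows.

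For item (ii), we use the separation of cross-correlations, as in [1]. The functions $F^{-1}(\hat f_k\overline{\hat f_l})$ and $F^{-1}(\hat g_k\overline{\hat g_l})$ are supported in $\overline{D_k}-\overline{D_l}$. Hence (10) and $|\hat f|^2=|\hat g|^2$ imply (6) for $k\ne l$. For distinct $k,l,s$, we have almost everywhere
$$|\hat f_k|^2=(\hat f_k\overline{\hat f_l})(\hat f_s\overline{\hat f_k})/(\hat f_s\overline{\hat f_l}),$$
and likewise for $g$. This gives (6) for $k=l$, and item (i) applies.

Theorem 3.2 is proved.

## 5 Proof of Lemma 4.1

We use Lelong's method of canonical potentials; see [9]. Let $R,r\ge1$. The constants below do not depend on $R$, $r$.

Let $a$ be one of the psh functions $u_0+u_k$, $u_0^*+u_k$. Then $a\le C|z|$, and the mean of $a$ over $B_r$ increases with $r$. Hence the mean of $|\tau_Ra|$ over $B_r$ is at most $Cr$. Consequently, the measure $\nu=\Delta\tau_Ru_0\le\Delta\tau_R(u_0+u_1)$ satisfies $\nu(B_r)\le Cr^{2d-1}$.

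Let $E$ be the standard fundamental solution of $\Delta$ in $\mathbb R^{2d}$, and put
$$V(z)=\int_{|y|\le1}E(z-y)\,d\nu(y)+\int_{|y|>1}\big(E(z-y)-E(-y)-z\cdot\nabla E(-y)\big)\,d\nu(y).$$
For $|z|\le r$ and $|y|>2r$, the last integrand is $O(r^2|y|^{-2d})$. For $|y|\le2r$, we estimate its terms separately. It follows that the mean of $|V|$ over $B_r$ is at most $Cr\log2r$.

The function $h=\tau_Ru_0-V$ is harmonic, and so is each $\partial_l\bar\partial_sh$. Average the latter against a radial mollifier of radius $r$ centered at a fixed point. The contribution of $\tau_Ru_0$ is $O(1/r)$, since its mixed derivatives are measures dominated by $\nu$. The contribution of $V$ is $O(r^{-1}\log 2r)$. Letting $r\to\infty$ shows that $h$ is pluriharmonic.

Take the gauge $\gamma=(h+h^*)/2$. Almost everywhere,
$$\tau_Ru_0-\gamma=\tfrac12(V+V^*)+\tfrac12\tau_R(u_0+u_1)-\tfrac12\tau_R(u_0^*+u_1).$$
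Thus the mean of $|\tau_Ru_0-\gamma|$ over $B_r$ is at most $Cr\log2r$. The same holds for $\tau_Ru_k+\gamma=\tau_R(u_0+u_k)-(\tau_Ru_0-\gamma)$.

A subsequence therefore converges to a family $v$ of psh functions. The upper bound for $v_0$ follows from the mean value inequality, and exactness follows from Theorem 2.2. Since $v_0(0)+v_k(0)=0$, adding a constant to the gauges gives $v_m(0)=0$.

Lemma 4.1 is proved.

We record three properties of any exact $(K',L')$-system $v$.

**(P1)** Each $v_m$ is finite and continuous on $\Gamma$. Indeed, $v_0$ and $v_k$ are upper semicontinuous, and their sum is continuous on $\Gamma$.

**(P2)** The Riesz measure of $\zeta\mapsto v_m(\zeta\theta)$ lies on the real axis and has a density bounded uniformly in $\theta\in\mathbb S^{d-1}$. Indeed, it is dominated by the Riesz measure of some $H_{K'_k}(\zeta\theta)$.

**(P3)** We have $(v_0-v_0^*)(\zeta\theta)=\lambda(\theta)\operatorname{Im}\zeta$, with $\lambda$ bounded. Indeed, this function equals $(H_{K_1'}-H_{L_1'})(\zeta\theta)$ and is odd in $\operatorname{Im}\zeta$.

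## 6 Proof of Proposition 4.2

We first move the linear growth of $v_0$ into the functions $v_k$ on the lines forming $\Gamma$. Extending this off $\Gamma$ requires a large psh correction. The main observation is that one such correction serves arbitrarily many scales at once.

Gluing across widely separated scales, and the function $|\operatorname{Im}\sqrt{z^2}|$, are familiar from the theory of limit sets; see [6], [7].

Let $Q_l(z)=z_1^2+\dots+z_d^2+z_l^2$, and put
$$\sigma=|q|+\sum_{l=1}^d\sigma_l,\qquad\sigma_l(z)=\Big(|q|^2+\big(\operatorname{Im}\sqrt{Q_l(z)}\big)^2\Big)^{1/2}.\tag{21}$$
The function $\sigma$ is continuous and non-negative, vanishes on $\mathbb R^d$, and satisfies $\tau_R\sigma=\sigma$.

**Lemma 6.1**: *Each $\sigma_l$ is psh. Near any $z\notin\Gamma$, at least one $\sigma_l$ is smooth and strictly psh.*

*Proof.* Where $Q_l\ne0$, the function $\sigma_l$ is the pull-back of the convex function $|\operatorname{Im}w|$ on $\mathbb C^{d+1}$ by the locally defined holomorphic map $z\mapsto(z,s)$, $s=\sqrt{Q_l(z)}$. Being continuous, it is psh across $\{Q_l=0\}$ as well.

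Let $z\notin\Gamma$. Then $q\ne0$, and $Q=Q_l$ is non-zero at $z$ for some $l$. The Levi form of $|\operatorname{Im}w|$ has kernel $\mathbb C\operatorname{Im}w$. So if the Levi form of $\sigma_l$ is degenerate at $z$, then $ds(q)=\operatorname{Im}s$. In terms of the bilinear form of $Q$, this reads $Q(z,q)=s\operatorname{Im}s$. Together with $Q(z)=s^2$, it gives
$$Q(q)=(\operatorname{Im}s)^2,\qquad Q(p,q)=\operatorname{Re}s\operatorname{Im}s,\qquad Q(p)=(\operatorname{Re}s)^2.$$
This is equality in the Cauchy–Schwarz inequality for $Q$. Hence $z\in\Gamma$, a contradiction. ∎

**Lemma 6.2**: *Let $\Phi$ be continuous on $\mathbb C^d$, and let $\Phi+C_0|q|$ be subharmonic on every line $\mathbb C\theta$, $\theta\in\mathbb S^{d-1}$, where $C_0\ge0$. Let $S\subset\mathbb C^d\setminus\{0\}$ be compact and $\eta>0$. Then there are a continuous function $W$ and a constant $C_*$ such that $|W-\Phi|<\eta$ on $S$ and $W+C_*\sigma$ is psh near $S$.*

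*Proof.* The set $\Gamma\setminus\{0\}$ is a closed submanifold of $\mathbb C^d\setminus\{0\}$. The group $(\mathbb C\setminus\{0\})\times SO(d)$ acts transitively on it and permutes the lines $\mathbb C\theta$.

Average $\Phi+C_0|q|$ over this group with a smooth probability density concentrated near the identity. The restriction of the result to $\Gamma\setminus\{0\}$ is smooth, and it is subharmonic on each line. Using a partition of unity, approximate the result by a smooth function with the same restriction. Then add a small positive multiple of $|z|^2$.

We obtain a smooth function $\Psi$ with $|\Psi-\Phi-C_0|q||<\eta/2$ on $S$. At each $z\in S\cap\Gamma$, its Levi form is positive on $\mathbb Cz$.

Let $\Theta=\Psi+\sqrt{|q|^2+\delta^2}$, with $0<\delta<\eta/2$. If $\delta$ is small enough, $\Theta$ is strictly psh at all points of $S\cap\mathbb R^d$. Fix such a $\delta$. Every other point $z\in S$ also has a neighborhood on which $\Theta+C\sigma$ is psh for some $C$:

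- If $z\in\Gamma\setminus\mathbb R^d$, the Levi form of $|q|$ has kernel $\mathbb Cq=\mathbb Cz$, on which the Levi form of $\Theta$ is positive. Thus $\Theta+C|q|$ is strictly psh at $z$ for large $C$.
- If $z\notin\Gamma$, we use Lemma 6.1.

By compactness, one $C$ works near all of $S$. Since $\sigma-|q|$ is psh, we can take $W=\Theta-(C_0+1)|q|$ and $C_*=C+C_0+1$. ∎

**Lemma 6.3**: *Let $v$ be an exact $(K',L')$-system with $v_m(0)=0$. Let $M_0=\{0\}$ and $M_k=\operatorname{ch}(K_k'\cup L_k')$. There are continuous functions $\phi_m$ on $\Gamma$ and a constant $C_0$ such that each $\phi_m+C_0|q|$ is subharmonic on every line $\mathbb C\theta$, and*
$$\phi_m-v_m=O(|z|^2),\ z\to0;\qquad\phi_m-H_{M_m}=O(\log|z|),\ z\to\infty;\tag{22}$$
$$\phi_0+\phi_k=0\quad\text{on }\mathbb R^d.\tag{23}$$

*Proof.* Let $s=\max(v_0,v_0^*)$. Then $s+v_k=H_{M_k}$ on $\Gamma$. Hence $\zeta\mapsto s(\zeta\theta)$ has Riesz measure $\nu_\theta(t)\,dt$ on the real axis, with $0\le\nu_\theta\le C$. By (P1), $\nu_\theta\in L^\infty(\mathbb R)$ is weak-$*$ continuous in $\theta$. Put
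$$I_\theta(\zeta)=\int_{-1}^1\log\Big|1-\frac\zeta t\Big|\,\nu_\theta(t)\,dt,\qquad J(\zeta)=\frac1{2\log2}\int_1^2\log\Big|\frac{t+\zeta}{t-\zeta}\Big|\,dt.$$
The function $I_\theta(\zeta)$ is jointly continuous and is $O(\log|\zeta|)$ at infinity. The function $J$ is continuous, bounded and odd, and $J=\operatorname{Re}\zeta+O(|\zeta|^2)$ at 0.

In the unit disc, $s(\zeta\theta)-I_\theta(\zeta)$ is harmonic, uniformly bounded, even in $\operatorname{Im}\zeta$, and zero at 0. Hence it equals $a(\theta)\operatorname{Re}\zeta+O(|\zeta|^2)$, uniformly in $\theta$, where $a$ is continuous and odd.

The expression
$$\psi(\zeta\theta)=I_\theta(\zeta)+a(\theta)J(\zeta)$$
is unchanged by $(\zeta,\theta)\mapsto(-\zeta,-\theta)$. It therefore defines a continuous function on $\Gamma$. Put
$$\phi_0=\psi-\min(s-v_0,1),\qquad\phi_k=H_{M_k}-\psi.$$

By (P3), $(s-v_0)(\zeta\theta)=\max(0,-\lambda(\theta)\operatorname{Im}\zeta)$. Formulas (22), (23) follow. On each line, the Laplacian of $\phi_m$ is a non-negative measure plus a signed measure on the real axis with uniformly bounded density. Adding $C_0|q|$, with $C_0$ large, makes it non-negative. ∎

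We now prove the proposition. Let $\eta=\epsilon/200$. Take $R_j$, $\gamma_j$, $v$ from Lemma 4.1, and $\phi_m$, $M_m$ from Lemma 6.3. Note that $M_k\subseteq K_k$.

*Step 1: one scale.* Replace $R_j,\gamma_j,v,\phi_m$ by $tR_j,\tau_t\gamma_j,\tau_tv,\tau_t\phi_m$, with $t>0$ small. By (22), we may then assume that $|\phi_m-v_m|<\eta$ on $\Gamma\cap B_3$.

By (P1), Dini's theorem and (22), there are smooth psh functions $v_m'\ge v_m$ and a number $T>3$ such that, on $\Gamma$,
$$|\phi_m-v_m'|<\eta\ \text{ for }|z|\le3,\qquad|\phi_m-H_{M_m}|<\eta T\ \text{ for }T\le|z|\le3T.\tag{24}$$
By Tietze's theorem, $\phi_m$ extends continuously to $\mathbb C^d$ with (24) preserved. Apply Lemma 6.2 to these extensions, with $S=\{1\le|z|\le3T\}$. We obtain functions $W_m$ and a common constant $C_*$.

Let $u_{m,j}$ be the components of $(\tau_{R_j}u)^{\gamma_j}$. By Hartogs' lemma, $u_{m,j}\le v_m'+\eta$ on $B_1$ for large $j$. We consider only such $j$. Put
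$$E_m^1=v_m'+3\eta+8\eta\log|z|,\qquad E_m^2=W_m+14\eta\log|z|,$$
$$E_m^3=H_{M_m}-3\eta T+6\eta T\log(|z|/T)+14\eta\log|z|,$$
$$E_{m,j}=\begin{cases}\max(u_{m,j},E_m^1),&|z|\le1,\\ \max(E_m^1,E_m^2),&1\le|z|\le3,\\ E_m^2,&3\le|z|\le T,\\ \max(E_m^2,E_m^3),&T\le|z|\le3T,\\ E_m^3,&|z|\ge3T.\end{cases}$$

We have $|W_m-v_m'|<2\eta$ for $1\le|z|\le3$, and $|W_m-H_{M_m}|<2\eta T$ for $T\le|z|\le3T$. Since $\log3>1$, near the spheres $|z|=1,3,T,3T$ the function $E_{m,j}$ equals $E_m^1,E_m^2,E_m^2,E_m^3$, respectively. Consequently,
$$E_{m,j}\text{ is psh outside }S,\qquad E_{m,j}+C_*\sigma\text{ is psh on }\mathbb C^d,\tag{25}$$
where $C_*$ does not depend on $j$.

We next estimate $E_{0,j}+E_{k,j}$ at real points, using (23), (24).

- For $|p|\le1$, we have $u_{0,j}+u_{k,j}\le0$. The other three possible sums are at most $8\eta+8\eta\log|p|$.
- For $1\le|p|\le T$, we have $E_{m,j}\le\phi_m+4\eta+14\eta\log|p|$.
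- For $|p|\ge T$, we have $E_{m,j}\le2\eta T+6\eta T\log(|p|/T)+14\eta\log|p|$.

Thus, on $\mathbb R^d$,
$$E_{0,j}+E_{k,j}\le28\eta\log^+(3|p|)+12\eta T\log^+(3|p|/T),\tag{26}$$
and the right-hand side belongs to $\mathcal W_{120\eta}$.

*Step 2: many scales.* Fix $\kappa>3\max_{B_1}\sigma$. Choose $N$ with $120\eta+C_*\kappa/N\le\epsilon$. Select $N$ indices $j$ with $R_j\ge1$ for which the shells $R_jS$ are pairwise disjoint. Choose $\rho$ so that these shells lie in the interior of $B_\rho$.

Define $\tilde\sigma=\max(\sigma,\kappa\rho\log(|z|/\rho))$ on $B_{3\rho}$, and $\tilde\sigma=\kappa\rho\log(|z|/\rho)$ outside $B_{3\rho}$. By the choice of $\kappa$, this function is psh. It equals $\sigma$ on $B_\rho$, and it equals $\kappa\rho\log^+(|p|/\rho)$ on $\mathbb R^d$.

Summing over the selected indices, put
$$w_m=\frac1N\sum_j\tau_{1/R_j}E_{m,j}+\frac{C_*}N\tilde\sigma,\qquad\gamma=\frac1N\sum_j\tau_{1/R_j}\gamma_j.$$
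Near any point, at most one term $\tau_{1/R_j}E_{m,j}$ fails to be psh. By (25) and the homogeneity of $\sigma$, this term becomes psh after adding $C_*\tilde\sigma$. Hence $w_m$ is psh.

Property (a) follows from $E_{m,j}\ge u_{m,j}$ on $B_1$. Property (b) follows from (26) and the choice of $N$. Property (c) follows from the formulas for $E_m^3$ and $\tilde\sigma$.

Proposition 4.2 is proved.

## 7 Proof of Theorem 3.3 and Remark 3.2

Assume (ii). Let $a$, $b_k$ be measures with smooth densities on the affine hulls of $X$, $Y_k$, positive on the relative interiors of these sets and zero elsewhere. For a point, take a Dirac measure. Put $f_k=a*b_k$ and $g_k=\check a*b_k$, where $\check a$ is the reflection of $a$ in the origin.

Then (6) holds, and the supports are $K_k$, $L_k$. The directions of the two affine hulls span $\mathbb R^d$, so $\hat a\hat b_k$ decreases rapidly. Hence $f_k$, $g_k$ are smooth and non-negative.

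Now assume (i). After multiplying all functions by a small constant, apply Lemma 4.1 to the functions $\log|P_m|$ from (7). By Theorem 2.2, we obtain an exact $(K,L)$-system $v$. Replacing $v_m(z)$ by $(v_m(z)+v_m(-\bar z))/2$, we may assume that
$$v_m(-\bar z)=v_m(z).\tag{27}$$

We first show that $v_m\le C|z|$. Let $\nu_\theta$ be the density in (P2) for $v_0$. It is even by (27). We claim that
$$v_0(\zeta\theta)=\int_0^\infty\log|1-\zeta^2/t^2|\,\nu_\theta(t)\,dt+\tfrac12\lambda(\theta)\operatorname{Im}\zeta.$$
Indeed, the integral is at most $C|\zeta|$ in absolute value. The difference between $v_0(\zeta\theta)$ and the integral is harmonic, and it is affine by the growth bound in Lemma 4.1. Its coefficients are determined by $v_0(0)=0$, (27) and (P3). Hence $|v_m|\le C|z|$ on $\Gamma$ for all $m$.

Every $z$ lies in the complexification of a real plane, if $d\ge2$. In orthonormal coordinates on that plane, the torus $|z_1+iz_2|=|z_1-iz_2|=r$ lies in $\Gamma\cap B_r$. The corresponding bidisc contains the ball of radius $r/\sqrt2$. The maximum principle gives $v_m\le\sqrt2\,C|z|$ on $\mathbb C^d$. For $d=1$, we already have $\Gamma=\mathbb C$.

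Since $v_m(0)=0$, the functions $\tau_tv_m$, $t>0$, are now bounded in $L^1_{loc}$. Consider the exact systems
$$\frac1{\log T}\int_1^T\tau_tv\,\frac{dt}t.$$
Let $w$ be a limit of these systems along a sequence $T\to\infty$. Applying a fixed $\tau_t$ changes them by $O(1/\log T)$ in $L^1_{loc}$, so $\tau_tw=w$. The limit satisfies (12), (27) and $w_m\le C|z|$. It is exact by Hartogs' lemma.

By (P2), $w_m(\zeta\theta)$ is harmonic for $\operatorname{Im}\zeta>0$. It is also homogeneous of degree one and even in $\operatorname{Re}\zeta$. It is therefore a multiple of $\operatorname{Im}\zeta$ there. By (P1), $w_m=0$ on $\mathbb R^d$.

The Phragmén–Lindelöf principle, applied to $\zeta\mapsto w_m(p+\zeta q)$, now gives $w_m\le C|q|$. Since $w_m$ is its own limit under dilations, Theorem 2.2 gives convex compact sets $X$, $Y_k$ with
$$w_0=H_X,\qquad w_k=H_{Y_k}\quad\text{on }\Gamma.$$
As $H_X^*=H_{-X}$, exactness gives (11). Theorem 3.3 is proved.

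It remains to prove Remark 3.2. We use the usual support function $h_K(y)=\max_{x\in K}xy$ and elementary facts on Minkowski summands; see [15].

Let $d\ge3$, and let $\Sigma$ be a triangle in $e_d^\perp$. The hexagon $\Sigma-\Sigma$ equals $\Pi+I$, where $\Pi$ is a parallelogram and $I$ is a segment, both centered at 0. Choose a function $\chi$, smooth and homogeneous of degree zero on $\mathbb R^d\setminus\{0\}$, with
$$0\le\chi\le1,\qquad\chi(y)+\chi(-y)=1,\qquad\chi=1\text{ near }e_d.$$
Put
$$h_K=R|y|+h_\Sigma,\qquad h_L=R|y|+\chi h_\Pi+(1-\chi)h_I.$$

On each hyperplane tangent to $\mathbb S^{d-1}$, near the point of tangency, $|y|$ is uniformly convex. There the distributional Hessian of $\chi h_\Pi+(1-\chi)h_I$ is bounded below, uniformly in the hyperplane. So for large $R$, both formulas define convex bodies. They satisfy (3), since $h_K(y)+h_K(-y)=h_L(y)+h_L(-y)$.

Suppose that $K=Y+X$ and $L=Y-X$. Denote faces with outer normals $\pm e_d$ by the subscripts $\pm$. Up to translations,
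$$\Sigma=Y_++X_+,\qquad\Pi=Y_+-X_-,\qquad I=Y_--X_+.$$
A summand of a triangle is a point or a homothetic triangle. A triangle is not a summand of a parallelogram or of a segment. Hence $Y_+$ and $X_+$ are both points, which contradicts the first equality.

Remark 3.2 is proved.
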